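# Counting the surviving factors in nonnegative $l_1$ matrix/tensor sparse decomposition

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sparse decomposition; Regularization parameter; Global optimal solution; Number of factors; Rank-one data

**Abstract.** Large regularization parameters force all factors of a nonnegative $l_1$ sparse decomposition to vanish. We ask how many factors survive below this threshold. For $n\times n$ matrices, the worst-case number has order $\min\{n^2,\,n\log(1+s/n)\}$, where $s\ge1$ is an explicit ratio between the size of the data and the parameters. The corresponding law holds for tensors once $s$ exceeds a power of $n$. We also show that noise-free data of rank one can be split into $n^{c}$ factors by every optimal solution.

## 1. Introduction

Low-rank decomposition describes a matrix or tensor by a few rank-one terms [5]. In co-clustering, each term is read as one group of objects and attributes. The factors are then required to be nonnegative, and an $l_1$ penalty is placed on every mode [8]. The number of nonzero terms is the number of groups that the model reports.

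For the Lasso, the solution vanishes beyond an explicit parameter value [7]. Wang, Liu, Caccetta and Zhou [10] obtained a bound of this kind for nonnegative sparse decomposition, where the parameters act only through their product. Cohen and Leplat [2] observed that the penalty also removes whole terms, and suggested that it may detect the rank. Conditions for recovering the rank are known for a different, column-counting penalty [4]. For the $l_1$ model, concavity arguments like those in [1,6] bound the number of terms by the number of data entries. We know of no earlier result that determines how this number depends on the parameters.

In this paper we determine the worst-case dependence up to constant factors, for all parameters in the matrix case and for small parameters in the tensor case. As the parameters decrease, the number of terms for an $n\times n$ matrix first grows as a power until it reaches $n$. It then grows logarithmically until it has order $n^2$. We next consider data of rank one, where a single term might be expected. There the number of terms can still be a power of the dimension.

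We close this section with notation. All tensors have order $m\ge2$, and $\alpha=1/m$. The outer product is $\circ$, and the entrywise inner product is $\langle\cdot,\cdot\rangle$. The entrywise $l_1$ and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_F$. Inequalities between tensors are entrywise, and $x_+=\max\{x,0\}$. Unspecified constants, including those in $O(\cdot)$, depend only on $m$.

## 2. Bounds on the number of latent factors

For a nonnegative tensor $\mathcal A\in\mathbb R^{n\times\cdots\times n}$ and positive parameters $\lambda^{(i)}$, the problem studied in [8,10] is

$$\min_{\mathbf x^{(i,j)}\ge\mathbf 0}\ \Big\|\mathcal A-\sum_{j=1}^K\circ_{i=1}^m\mathbf x^{(i,j)}\Big\|_F^2+\sum_{i=1}^m\lambda^{(i)}\sum_{j=1}^K\|\mathbf x^{(i,j)}\|_1. \tag{2.1}$$

Let $\lambda=(\prod_i\lambda^{(i)})^{1/m}$ and $\mathcal T_j=\circ_i\mathbf x^{(i,j)}$. We rescale the factors of each $\mathcal T_j$ and apply the arithmetic–geometric mean inequality, as in [2,8]. This reduces (2.1) to

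$$\min\ \Big\|\mathcal A-\sum_j\mathcal T_j\Big\|_F^2+m\lambda\sum_j\|\mathcal T_j\|_1^{\alpha} \tag{2.2}$$

over nonnegative tensors $\mathcal T_j$ of rank at most one. We call the nonzero $\mathcal T_j$ the *terms* of a solution, and $w_j=\|\mathcal T_j\|_1$ their *masses*. We write $k$ for the number of terms and $\mathcal M$ for their sum.

The threshold in [10] guarantees $k=0$. How large can $k$ be at a given parameter below the threshold? Is $k\le1$ when $\mathcal A$ has rank one?

We begin with a lemma whose argument is standard for concave penalties [1,6].

**Lemma 2.1.** *The terms of an optimal solution of (2.2) are linearly independent, and*

$$2\langle\mathcal A-\mathcal M,\mathcal T_j\rangle=\lambda w_j^\alpha,\qquad \|\mathcal T_j\|_F^2\ge(m-1)\lambda w_j^\alpha. \tag{2.3}$$

**Proof.** Suppose that $\sum c_j\mathcal T_j=0$ nontrivially. The objective at $((1+tc_j)\mathcal T_j)_j$ is then strictly concave in $t$ near $0$, contradicting optimality. The equality in (2.3) expresses stationarity under scaling of $\mathcal T_j$. Deleting $\mathcal T_j$ changes the objective by $2\langle\mathcal A-\mathcal M,\mathcal T_j\rangle+\|\mathcal T_j\|_F^2-m\lambda w_j^\alpha\ge0$, which gives the inequality. □

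Thus $k\le n^m$. **From now on we take $K\ge n^m$**, so that the penalty alone limits the number of terms. An optimal solution is then at least as good as every finite family of terms. Define

$$t_0=((m-1)\lambda)^{\frac m{2m-1}},\qquad a_0=\frac{2m-1}{2m-2}\,t_0,\qquad s(\mathcal A,\lambda)=\frac{\|\mathcal A\|_F^2}{a_0^2},\qquad R=n^{m-1}.$$

**Theorem 2.1.** *Let $s=s(\mathcal A,\lambda)$. Every optimal solution satisfies $k\le\min\{s,n^m\}$. If $s\ge R$, it also satisfies*

$$k\le R\,\big(5+2m\log_2(s/R)\big).$$

**Proof.** Assume $k\ge1$. By (2.3), $w_j\ge\|\mathcal T_j\|_F\ge t_0$. Nonnegativity gives $\|\mathcal M\|_F^2\ge\sum_j\|\mathcal T_j\|_F^2\ge kt_0^2$. Summing the equalities in (2.3), we obtain

$$\|\mathcal A\|_F\ge\frac{\langle\mathcal A,\mathcal M\rangle}{\|\mathcal M\|_F}\ge\|\mathcal M\|_F+\frac{kt_0^2}{(2m-2)\|\mathcal M\|_F}\ge\sqrt k\,a_0 .$$

Hence $k\le s$, and also $\|\mathcal M\|_F\le\|\mathcal A\|_F$.

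Suppose that $q$ terms have masses in $[w,2w)$. Replace them by the $R$ first-mode fibres of their sum, each regarded as a tensor of rank at most one. Optimality and concavity give $qw^\alpha\le R^{1-\alpha}(2qw)^\alpha$, so $q\le2R$. At most $2RL$ terms therefore have mass below $2^Lt_0$.

By (2.3), every other term has $\|\mathcal T_j\|_F^2\ge2^{\alpha L}t_0^2$. There are at most $\frac94s2^{-\alpha L}$ of these. Take $L=\lceil m\log_2(s/R)\rceil$. □

The case $s<1$ is a zero threshold of the kind considered in [10]. Our concern is the range $s\ge1$.

## 3. Sharpness of the bounds

Let $k_m(n,s)$ be the largest number of terms in an optimal solution, over all $\mathcal A\ge0$ and $\lambda>0$ with $s(\mathcal A,\lambda)\le s$. Three lemmas lead to a matching lower bound.

**Lemma 3.1.** *For block diagonal data, the union of optimal solutions for the blocks is optimal. Moreover, $k_m(n,s)=\lfloor s\rfloor$ for $s\le n$.*

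**Proof.** Replace each term by its restrictions to the diagonal blocks. The loss does not increase, and by Hölder's inequality neither does the penalty. This proves the first claim.

For the scalar datum $a_0$, we have

$$(a_0-t)^2+m\lambda t^\alpha-a_0^2=t\,(t-2a_0+m\lambda t^{\alpha-1}).$$

The last factor has minimum $0$, attained at $t_0$, so $t_0$ is optimal. Now use a diagonal tensor with $\lfloor s\rfloor$ entries $a_0$, together with Theorem 2.1. □

To go further we use an arrangement of lines, in the spirit of the arithmetic constructions in [9]. Fix an integer $L\ge1$. Let $\beta>0$ be small and put $\varepsilon=\beta^{420}$. Consider the following box of integer indices:

- Mode 1 has indices $(p,r)$ with $p\in\{1,3,5,7\}$ and $|r|\le64mL$.
- Mode 2 has indices $(q,c)$ with $q\in\{2,4,6,8\}$ and $|c|\le64mL$.
- Each mode $l\ge3$ has indices $z_l\in\{1,\dots,L\}$.

Put $z=z_3+\dots+z_m$, with $z=0$ for matrices. A position $e$ in the box determines two lines, $t\mapsto r+pt+zp^2$ and $t\mapsto c+qt+zq^2$. They cross at the *time*

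$$\tau(e)=\frac{r-c}{q-p}-z(p+q)\in\tfrac1{105}\mathbb Z .$$

We call $(p,q)$ the *type* of $e$. A type is *near* if $|p-q|\in\{1,7\}$, and *far* otherwise. The far types are the edges of the cycle $1,4,7,2,5,8,3,6$.

Let $W_{pq}=\frac18+\beta$ for far types and $W_{pq}=-\beta$ for near types. Every row and column of $W$ sums to $\frac14$. Define

$$\mathcal B_e=\varepsilon^{\tau(e)},\qquad\mathcal Z_e=W_{pq}\,\mathcal B_e^{\alpha-1},\qquad\Delta(\mathcal T)=(\|\mathcal T\|_1/16)^\alpha-\langle\mathcal Z,\mathcal T\rangle .$$

As in the rank bounds of [3], we test the functional $\mathcal Z$ only on dominated rank-one tensors.

**Lemma 3.2.** *There is a $\beta>0$, depending only on $m$, such that every rank-one tensor $0\le\mathcal T\le\mathcal B$ satisfies one of the following:*

1. *$\Delta(\mathcal T)\ge\beta(\|\mathcal T\|_1/16)^\alpha$.*
2. *There is a set $S$ of 16 positions with $\Delta(\mathcal T)\ge\frac\beta4\,(\min_e\mathcal B_e^{\alpha-1})\max_{e\notin S}\mathcal T_e$.*

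**Proof.** Here $o(1)$ refers to $\beta\to0$, uniformly in $L$ and $\mathcal T$.

*Step 1: a bound for each type.* Let $H_{pq}$ be the sum of $\mathcal T_e\mathcal B_e^{\alpha-1}$ over the positions of type $(p,q)$. Let $T_{pq}$ be the largest entry of $\mathcal T$ of that type. We claim that

$$H_{pq}\le(1+o(1))\,T_{pq}^\alpha. \tag{3.1}$$

On one type, $\mathcal B=\circ_l\mathbf b^{(l)}$, and any two entries of $\mathbf b^{(l)}$ differ by a factor of at least $\varepsilon^{-1/7}$. On that type we can write $\mathcal T=\circ_l\mathbf x^{(l)}$ with $\mathbf 0\le\mathbf x^{(l)}\le\mathbf b^{(l)}$. We may assume $T_{pq}>0$.

Fix $l$ and let $X$ be the largest entry of $\mathbf x^{(l)}$. Corresponding entries $x,b$ of $\mathbf x^{(l)},\mathbf b^{(l)}$ satisfy

$$xb^{\alpha-1}\le X^\alpha\min\{X/b,\,b/X\}^\alpha .$$

By the geometric spacing, these bounds sum to at most $(1+o(1))X^\alpha$. Multiplying over $l$ proves (3.1).

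*Step 2: the structure when alternative 1 fails.* Suppose that it fails, and put $\sigma=\|\mathcal T\|_1/16$. Choose a largest coordinate of the corresponding factor of $\mathcal T$ for each $p$, for each $q$, and for each mode $l\ge3$. These choices give a set $S$ of 16 positions, on which $\mathcal T$ is the rank-one matrix $(T_{pq})$. The Jensen and Cauchy–Schwarz inequalities give

$$\frac18\sum_{\rm far}T_{pq}^\alpha\le\Big(\frac18\sum_{\rm far}\sqrt{T_{pq}}\Big)^{2\alpha}\le\Big(\frac1{16}\sum_{p,q}T_{pq}\Big)^\alpha\le\sigma^\alpha. \tag{3.2}$$

Since the far types form a spanning cycle, equality in the middle inequality forces $(T_{pq})$ to be constant.

Now $\langle\mathcal Z,\mathcal T\rangle>(1-\beta)\sigma^\alpha$. By (3.1), all inequalities in (3.2) are therefore tight up to a factor $1+o(1)$. By compactness, all 16 entries $T_{pq}$ equal $(1+o(1))\sigma$, and the entries outside $S$ are $o(\sigma)$. Also $H_{pq}=(1+o(1))\sigma^\alpha$ for every far type.

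The positions of any one type outside $S$ are covered by $m$ product sets that avoid $S$. Applying (3.1) to the restrictions of $\mathcal T$ to these sets shows that they contribute $o(\sigma^\alpha)$ to $H_{pq}$.

It follows that $\mathcal B_e=(1+o(1))\sigma$ at the eight far positions of $S$. Their times lie in $\frac1{105}\mathbb Z$, so they coincide. Following the cycle, we see that all eight lines pass through one point. Thus $\tau$ has a constant value $\tau_0$ on $S$, and $\mathcal B$ has a constant value $b_0=(1+o(1))\sigma$ there.

*Step 3: the contribution of $S$.* Write $(T_{pq})=b_0\mathbf x\mathbf y^\top$ with $\mathbf x,\mathbf y\in[0,1]^4$. Let $\bar x,\bar y$ be their means, so that $w=\bar x\bar y=1-o(1)$. Then

$$\mathbf x^\top W\mathbf y=w+(\mathbf x-\bar x\mathbf 1)^\top W(\mathbf y-\bar y\mathbf 1)\le w+O((1-w)^2)\le w^\alpha .$$

Hence $S$ contributes at most $(b_0w)^\alpha\le\sigma^\alpha$ to $\langle\mathcal Z,\mathcal T\rangle$.

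*Step 4: the remaining positions.* Call a position a *neighbour* if it differs in exactly one mode from the position of $S$ of the same type. Let $G_{pq}$ be the contribution of the neighbours to $H_{pq}$, and let $H^S_{pq}$ be that of $S$. By the product structure and Step 2,

$$H_{pq}=H^S_{pq}\prod_l(1+\theta_l),\qquad G_{pq}=H^S_{pq}\sum_l\theta_l,\qquad 0\le\theta_l=o(1).$$

So $G_{pq}\le H_{pq}-H^S_{pq}\le2G_{pq}$. With Step 3, this gives

$$\Delta(\mathcal T)\ge\beta\sum_{\rm near}G_{pq}-\sum_{\rm far}G_{pq}.$$

Group the neighbours by their changed index. Within a group, the entries of $\mathcal T$ differ by a factor of at most 2. In each group the latest time occurs at a unique position, and this position has near type. Indeed, for $d\ne0$:

- Replacing $r$ by $r+d$ gives the times $\tau_0+d/(q-p)$. The latest has $q\equiv p\pm1\pmod 8$.
- Replacing $c$ by $c+d$ gives the times $\tau_0-d/(q-p)$. The latest has $p\equiv q\pm1\pmod 8$.
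- Replacing $z_l$ by $z_l+d$ gives the times $\tau_0-d(p+q)$. The latest has type $(1,2)$ or $(7,8)$.

At that position, $\mathcal B^{\alpha-1}$ is at least $\varepsilon^{-1/210}=\beta^{-2}$ times its other values in the group. Hence $\sum_{\rm far}G_{pq}\le16\beta^2\sum_{\rm near}G_{pq}$. For $\beta\le1/32$ we obtain $\Delta(\mathcal T)\ge\frac\beta2\sum_{\rm near}G_{pq}$.

Finally, by the choice of $S$, every entry of $\mathcal T$ outside $S$ is at most the entry at some neighbour. It is thus at most twice the entry at some near neighbour. This gives alternative 2. □

**Lemma 3.3.** *There is an integer $C_0$ with the following property. For all $L\ge1$ and $n\ge C_0L$, there are $\mathcal A\ge0$ and $\lambda>0$ with $s(\mathcal A,\lambda)\le(2^Ln)^{C_0}$ for which every optimal solution has at least $RL/C_0$ terms.*

**Proof.** For $(v,t,z_3,\dots,z_m)\in\{1,\dots,L\}^m$, take the four indices $(p,\,v-pt-zp^2)$ and the four indices $(q,\,v-qt-zq^2)$. They define a *tile* of 16 positions, all with time $t$. The $L^m$ tiles are disjoint. The restriction of $\mathcal B$ to a tile has rank one and satisfies $\Delta=0$.

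Each side of the box has length at most $516mL$. Put $g=\lfloor n/(516mL)\rfloor$. In each mode choose $g$ disjoint copies of its index set, labelled by $\mathbb Z_g$. Use the $g^{m-1}$ product boxes whose labels sum to zero. Let $\mathcal A$ equal $\mathcal B$ on the tiles of each used box, and zero elsewhere. Copy $\mathcal Z$ to each used box.

Let $\Phi$ be the sum of the $\alpha$th powers of the tile masses, so that $\Phi=16^\alpha\langle\mathcal Z,\mathcal A\rangle$. Choose $\Gamma=(2^Ln)^{O(1)}$ larger than $n^m$, $\Phi$ and all $\mathcal B_e^{\pm1}$. Comparing an optimal solution with the tile decomposition gives

$$\sum_jw_j^\alpha\le\Phi,\qquad\|\mathcal A-\mathcal M\|_F\le\delta:=\sqrt{m\lambda\Phi}.$$

Choose a largest entry of $\mathcal T_j$. If it lies in a used box, let $\mathcal T_j'$ be the restriction of $\mathcal T_j$ to that box. Otherwise let $\mathcal T'_j=0$.

We have $0\le\mathcal T_j-\mathcal T_j'\le\delta$. To see this, note that $\mathcal T_j\le\delta$ outside the used boxes, which settles the second case. In the first case, an entry outside the chosen box is dominated by one obtained from the largest entry by moving a single index out of the box. That position lies in no used box.

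Put $\mathcal T_j''=\mathcal T_j'/(1+\delta\Gamma)$. Then $\mathcal T_j''\le\mathcal B$ on its box. Since $k\le n^m$, the sum $\sum_j\mathcal T_j''$ differs entrywise from $\mathcal A$ by at most $\delta\Gamma^{O(1)}$. Therefore

$$\sum_j\Delta(\mathcal T_j'')\le16^{-\alpha}\Phi-\langle\mathcal Z,\mathcal A\rangle+\delta\Gamma^{O(1)}=\delta\Gamma^{O(1)}.$$

Take $\lambda=\Gamma^{-C}$ for a large constant $C$. By Lemma 3.2, all the summands are nonnegative, and each $\mathcal T_j''$ has at most 16 entries of size $1/(2\Gamma^2)$ or more. At every position of every tile, some $\mathcal T''_j$ must have such an entry. Hence $k\ge g^{m-1}L^m$, while $s(\mathcal A,\lambda)\le\Gamma^{O(1)}$. □

**Theorem 3.1.** *There are constants $c,C>0$ such that*

$$c\min\{n^m,\ R\log(1+s/R)\}\le k_m(n,s)\le C\min\{n^m,\ R\log(1+s/R)\}$$

*for all $s\ge1$ if $m=2$, and for all $s\ge n^C$ if $m\ge3$.*

**Proof.** The upper bound follows from Theorem 2.1. For bounded $n$, the lower bound follows from $k_m(n,s)\ge1$. For large $n$ and $s\ge n^{4C_0}$, apply Lemma 3.3 with

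$$L=\lfloor\min\{n/C_0,\ \log_2s/(2C_0)\}\rfloor .$$

Now let $m=2$. Lemma 3.3 gives a matrix of side $C_0L$ with at least $L^2$ terms and with ratio $s(\mathcal A,\lambda)\le2^{C_1L}$, for a constant $C_1$. Place $\lfloor n/(C_0L)\rfloor$ copies of it on the diagonal. By Lemma 3.1, this gives at least $nL/(2C_0)$ terms with ratio at most $n2^{C_1L}$. Choose

$$L=\lfloor\min\{n/C_0,\ \log_2(s/n)/C_1\}\rfloor .$$

If $L<1$, then $n=O(1)$ or $s=O(n)$. In both cases the bound $k_2(n,s)\ge\min\{\lfloor s\rfloor,n\}$ from Lemma 3.1 suffices. □

## 4. Splitting of rank-one data

If the mass in (2.2) were replaced by the Frobenius norm, rank-one data would need only one term. One could project every term onto $\mathcal A$ and merge the results. For the $l_1$ penalty, a weaker statement holds.

**Theorem 4.1.** *Let $\mathcal A\ge0$ have rank one, and let $\omega$ be the ratio of its largest entry to its mean entry. For every $\lambda>0$, every optimal solution satisfies $k\le1+(4\omega/3)^{1/(m-1)}$.*

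**Proof.** Rescale so that $\|\mathcal A\|_1=1$, and assume $k\ge2$. Put $N=n^m$, $E=\|\mathcal A-\mathcal M\|_F$ and $\theta=\min\{1,\sqrt NE\}$. Then $\sum w_j\ge1-\theta$, and so $\sum w_j^\alpha\ge1-\theta$.

Comparison with the single term $\mathcal A$ gives $E^2+m\lambda\sum w_j^\alpha\le m\lambda$. Thus $\sum w_j^\alpha\le1$ and $\theta\le m\lambda N$. If $w_1$ is the largest mass, then $w_1^\alpha\ge w_1^{1-\alpha}\ge\sum w_j\ge1-\theta$. Hence $\sum_{j\ge2}w_j^\alpha\le\theta$.

On the other hand, (2.3) gives $\omega w_j/N\ge\langle\mathcal A,\mathcal T_j\rangle\ge\frac34m\lambda w_j^\alpha$. Therefore

$$w_j^\alpha\ge\Big(\frac{3\theta}{4\omega}\Big)^{1/(m-1)}\ge\theta\Big(\frac3{4\omega}\Big)^{1/(m-1)},$$

and the bound follows. □

The next theorem shows that a power of $\omega$ is necessary.

**Theorem 4.2.** *For every large integer $h$, there are a positive vector $\mathbf u$ of length $n\le h^{O(1)}$ and a $\lambda>0$ with the following property. For the data $\mathcal A=\mathbf u\circ\mathbf u\circ\mathbf 1\circ\cdots\circ\mathbf 1$, every optimal fit $\mathcal M$ has rank at least $h-2$. In particular, $k\ge h-2\ge n^{c}$ for a constant $c>0$.*

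The vector $\mathbf u$ will have many small entries and few large ones. The penalty distorts the leading term so that, among the large entries, it exceeds the data on a triangle and falls short on the complementary triangle. Nonnegative terms can repair only the shortfall, and this repair has high rank.

**Proof.** *Step 1: the data.* Put $\eta=1/(40m)$, $\varphi=h^{-7}$ and $\kappa=h^{-Q}$. The integer $Q$ depends only on $m$ and is chosen below. We use two *light* classes $a,b$ and *heavy* classes $j=1,\dots,h$. Write $\mathbb E_j$ for the average over the heavy classes, and set

$$\rho_a=\tfrac32+\eta,\qquad\rho_b=\tfrac12-\eta,\qquad\rho_j=1+\frac{2j-h-1}{2h},\qquad w_*=1+2\eta-2\eta\,\mathbb E_j\rho_j^2 .$$

Then $\mathbb E_j\rho_j=1$, $\mathbb E_j\rho_j^2\le\frac54$ and $w_*\in[\frac12,1]$. Define the weights

$$f_a=f_b=\tfrac12,\quad f_j=\varphi/h,\qquad g_a=\rho_a/2,\quad g_b=\rho_b/2,\quad g_j=\mu\rho_j/h,$$

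where $\mu$ is determined by $2(\kappa\mu g_aw_*)^\alpha=\kappa\varphi\eta w_*$. Thus $\mu$ has order $\varphi^m\kappa^{m-1}$.

The numbers $g_i^2/f_i$ are rational, with a common denominator $\Theta\le h^{O(Q)}$. For each class $i$, let $\mathbf u$ have $\Theta g_i^2/f_i$ coordinates equal to $f_i/g_i$. Then $n=O(\Theta)$. Put $P=n^{m-2}\Theta^2$ and $\lambda=2\kappa P^{1-\alpha}$.

Take any optimal solution and average its factors over the classes, treating each mode $l\ge3$ as one class. This preserves the masses and projects $\mathcal M$ orthogonally onto a subspace containing $\mathcal A$. By optimality, $\mathcal M$ is unchanged and the averaged solution is optimal. By Lemma 2.1, it has at most $(h+2)^2$ terms.

Dividing entrywise by $\mathcal A$, we obtain nonnegative rank-one matrices $T_l$, indexed by pairs of classes. They minimize

$$F=\sum_{i,j}f_if_j(1-M_{ij})^2+2m\kappa\sum_lw_l^\alpha,\qquad M=\sum_lT_l,\quad w_l=\sum_{i,j}g_ig_j(T_l)_{ij}.$$

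Here $PF$ is the original objective, and mass now means the weighted sum $w_l$. The positions split into a light block, a heavy block, and two *arms* with one light and one heavy index.

In the rest of the proof, implicit constants do not depend on $Q$. A quantity is *negligible* if its absolute value is at most $\kappa^{1/4}h^{O(1)}$. We choose $Q$ so that all negligible quantities below are at most $\varphi^4$.

*Step 2: one term dominates.* Let $E^2$ be the loss in $F$. Comparison with the all-ones term gives $F\le2m\kappa(1+\kappa)$. The light block gives $\sum w_l\ge1-2E$, and hence $\sum w_l^\alpha\ge1-2E$. Thus $E=O(\kappa)$. The largest mass satisfies $w_1^{1-\alpha}\ge(1-2E)/(1+\kappa)$. Consequently

$$\sum_{l\ge2}w_l^\alpha=O(\kappa),\qquad\sum_{l\ge2}w_l=O(\kappa^m).$$

Write $M=1+\kappa D$, $T_1=1+\kappa U$ and $\sum_{l\ge2}T_l=\kappa S$. Then $D=U+S$ and $S\ge0$. The preceding bounds give $D=O(1)$ and $S=O(\kappa)$ on the light block. They also give $|D|\le h^{O(1)}$ everywhere and $S\le h^{O(1)}$ on the arms. Since $T_1$ has rank one, for all classes $i,j$ we have

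$$U_{ij}=U_{ib}+U_{bj}-U_{bb}+\text{negligible}. \tag{4.1}$$

In particular, $|U|$ and $S$ are at most $h^{O(1)}$ on the heavy block too.

For $l\ge2$, let $\nu_l$ be the smaller of the two arm masses of $T_l$. The product of its arm masses equals the product of its light and heavy block masses. Hence $\nu_l^2\le\kappa^m\cdot\kappa\mu^2h^{O(1)}\le\kappa^{3m-1}h^{O(1)}$, and

$$\kappa^{-1}\sum_{l\ge2}\nu_l^\alpha\ \text{ is negligible}. \tag{4.2}$$

*Step 3: the leading term.* Let $\psi(w)=m\eta w_*(w_+/w_*)^\alpha$. By (4.2) and subadditivity, the two arms can be charged separately for the terms $l\ge2$. We also expand the light block mass of $T_1$ and drop the loss on the heavy block. Up to a negligible error, this gives

$$\frac F{\kappa^2}\ge\frac{2m}\kappa+\sum_{\text{light, arms}}f_if_jD_{ij}^2+2\sum_{\text{light}}g_ig_jD_{ij}+\varphi\,\psi(\mathbb E_j\rho_jS_{aj})+\varphi\,\psi(\mathbb E_j\rho_jS_{ja}). \tag{4.3}$$

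Define $D^*_{ij}=1-\rho_i-\rho_j$ on the light block. On the arms, define $D^*_{aj}=D^*_{ja}=-\eta\rho_j$ and $D^*_{bj}=D^*_{jb}=\eta\rho_j$. Let $F_0$ be the right side of (4.3) with $D=D^*$ and both arguments of $\psi$ equal to $w_*$.

Consider a trial solution with three terms. The first is $(\mathbf 1+\kappa\xi)(\mathbf 1+\kappa\xi)^\top$, where $\xi_a=-1-\eta$, $\xi_b=\eta$ and $\xi_j=\eta(\rho_j-1)$. The second has the entries $\kappa(1+2\eta(1-\rho_j))$ at $(a,j)$ for heavy $j$, and is zero elsewhere. The third is the transpose of the second.

This trial has $D=D^*+O(\kappa)$ off the heavy block and $D=O(1)$ on it. Since $\mu/\kappa=O(\varphi^2)$, the optimum satisfies

$$F/\kappa^2\le F_0+O(\varphi^2). \tag{4.4}$$

For the optimal solution, put $V=D-D^*$ and $e_0^2=\frac14\sum_{\rm light}V_{ij}^2$. In (4.3), the light block exceeds its share of $F_0$ by

$$e_0^2+\tfrac12\sum_{\rm light}(1-\rho_i)(1-\rho_j)V_{ij}.$$

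The last sum is a constant multiple of $V_{aa}-V_{ab}-V_{ba}+V_{bb}$, which is negligible by (4.1).

For the first arm, put

$$e_1^2=\tfrac12\mathbb E_j(V_{aj}^2+V_{bj}^2),\qquad y=\mathbb E_j\rho_j(V_{aj}-V_{bj}),$$

$$z=\mathbb E_j\rho_j(S_{aj}-S_{bj}),\qquad v=\mathbb E_j\rho_jS_{bj}\ge0 .$$

This arm exceeds its share of $F_0$ by $\varphi\,[e_1^2-\eta y+\psi(z+v)-\psi(w_*)]$. The Cauchy–Schwarz inequality gives $y^2\le5e_1^2$. By (4.1), $z=w_*+y+O(e_0)$ up to a negligible error.

For every real $x$ we have $x_+^\alpha\ge x\,(1-(1-\alpha)(x-1))$. For $x>0$ this follows from the convexity of $x^{\alpha-1}$, and otherwise the right side is nonpositive. Taking $x=z/w_*$ gives

$$\psi(z)\ge\psi(w_*)+\eta(z-w_*)-\tfrac1{20}(z-w_*)^2 .$$

Since $e_0=O(1)$, the excess of the arm is therefore at least

$$\varphi\,\big[\tfrac12e_1^2+\psi(z+v)-\psi(z)-O(e_0)\big],$$

up to a negligible error. The other arm is treated in the same way. Adding the three estimates and using (4.4), we obtain

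$$e_0=O(\varphi),\qquad e_1^2=O(\varphi),\qquad\psi(z+v)-\psi(z)=O(\varphi).$$

Thus $z=w_*+O(\sqrt\varphi)$, and so $v=O(\varphi)$. It follows that $V_{bj}=O(\sqrt{h\varphi})$ and $S_{bj}=O(h\varphi)$. Hence $U_{bj}=\eta\rho_j+O(h^{-3})$, and the same holds for $U_{jb}$. Also $U_{bb}=2\eta+O(\varphi)$. On the heavy block, (4.1) now gives

$$U_{ij}=\frac\eta h(i+j-h-1)+O(h^{-3}). \tag{4.5}$$

*Step 4: the heavy block.* We compare the solution with a modified one. For each $l\ge2$, delete the heavy block of $T_l$. Split what remains into its arm of mass $\nu_l$ and one further matrix, both of rank at most one. Then add a separate term $\kappa(-U_{ij})_+$ at each heavy position $(i,j)$.

Each added term has mass at most $\kappa^{2m-1}h^{O(1)}$. Together with (4.2), this shows that the penalty in $F/\kappa^2$ increases by at most a negligible amount. The fit changes only on the heavy block, where $D$ becomes $U_+$.

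Since $D\ge U$, we have $D_{ij}^2-(U_{ij})_+^2\ge(D_{ij}-(U_{ij})_+)^2$. By optimality, $\sum_{\rm heavy}f_if_j(D_{ij}-(U_{ij})_+)^2$ is therefore negligible. With (4.5), this yields

$$D_{ij}=\frac\eta h\,(i+j-h-1)_++O(h^{-3})\qquad(1\le i,j\le h).$$

After its columns are reversed, the matrix $((i+j-h-1)_+)_{2\le i,j\le h}$ equals $(I-J)^{-2}$, where $J$ is the lower shift matrix. Its smallest singular value is thus at least $\frac14$. The error matrix has spectral norm $O(h^{-2})$, which is less than $\eta/(4h)$ for large $h$.

Hence $D$ has rank at least $h-1$, and $M=1+\kappa D$ has rank at least $h-2$. Up to positive row and column scalings, $M$ is a submatrix of a slice of $\mathcal M$. This completes the proof. □

## 5. Concluding remarks

The ratio $s$ is proportional to $(\prod_i\lambda^{(i)})^{-2/(2m-1)}$. Theorem 2.1 therefore gives a rule for choosing the parameters so that at most a prescribed number of factors survive. By Theorem 3.1, for matrices no rule based only on $n$ and $\|\mathcal A\|_F$ can guarantee a count of smaller order. By Theorem 4.2, the number of surviving factors need not reflect the rank of the data, even with no noise and exact optimization.

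Two points remain open. For $m\ge3$, we have not determined the order of $k_m(n,s)$ in the range $n<s<n^C$. For rank-one data, the worst case lies between two powers of $\omega$, but the exponent given by our construction is small and the optimal one is unknown.
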